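# A Short Proof of a Generalization Bound for Lipschitz-Bounded Neural State Observers, and Its Range of Validity

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper concerns Tang's bound on the generalization loss of a Kazantzis-Kravaris/Luenberger (KKL) observer whose output map is a Lipschitz-bounded neural network. The bound is false under its stated assumptions, so it cannot be proved exactly as printed. A corrected version is derived here from one pointwise inequality and one use of Hoeffding's inequality, by capping each noisy error at its noise-free value. For a fixed network and independent data, the result implies Tang's inequality, with all of its constants, whenever the Lipschitz constants of the network and the immersion satisfy $2L_S\le L_SL_T+1$. This is exactly the range of constants in which that inequality is valid. Two linear plants show that none of the added hypotheses can be dropped.

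## I. Introduction

Feedback control and monitoring usually need states that no sensor reports, and these must be reconstructed by a *state observer*. Luenberger [1] solved the linear problem with an auxiliary linear time-invariant (LTI) system. Kazantzis and Kravaris [2] and Andrieu and Praly [3] showed that the same filter serves a nonlinear plant when followed by the inverse of a nonlinear immersion. Since this inverse is rarely available in closed form, Ramos et al. [4] learned it with a neural network.

Several guarantees for learned observers have followed. Buisson-Fenet et al. [5] related noise sensitivity to the Lipschitz constant of the inverse and to system norms of the filter. Tang [6] adopted the Lipschitz-bounded networks of Wang and Manchester [7] and stated a bound on the noise-free generalization loss in terms of the noisy empirical loss. Later, Niazi et al. [8] gave pseudo-dimension bounds for physics-informed observers, Woelk et al. [9] treated plants with inputs, and Berin-Costain et al. [10] derived verifiable error bounds under bounded noise. These later results concern different inequalities, and the only derivation of Tang's bound known to us is the one in [6].

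That derivation expands a perturbed square, separates the noise terms by the Cauchy-Schwarz inequality, and controls them by Markov's inequality. It then applies a two-sided Hoeffding inequality to the noise-free losses and combines the two events. However, some of these steps are invalid, and the conclusion itself can fail.

Hence, this work gives a shorter argument for a corrected statement and locates the obstructions to the original one. The sample noise energy is never estimated, so the expansion, the Markov step and the union bound all disappear. The tools are not new. The a priori error bound and the use of Hoeffding's inequality come from [6]. Truncating an unbounded loss is a standard device, as in Alquier's method (see [11]). That lower bounds on empirical quadratic losses need no upper-tail control is a theme of Mendelson [12].

## II. Preliminaries

### A. KKL Observer

The plant, with state $x\in\mathbb R^n$ and scalar output $y$, and its observer are

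$$\dot x=f(x),\quad y=c(x),\qquad \dot z=Az+B(y+w),\quad \hat x=S(z).$$

Here $A$ is Hurwitz, $(A,B)$ is controllable, and $w$ is white noise of intensity $\sigma^2$. An injective immersion $T$ satisfies

$$\frac{\partial T}{\partial x}(x)f(x)=AT(x)+Bc(x). \tag{1}$$

Therefore $z-T(x)=v+v'$, where

$$v(t)=\int_0^te^{A(t-s)}Bw(s)\,ds,\qquad v'(t)=e^{At}\big(z(0)-T(x(0))\big).$$

The $H_2$-norm $h$ of the filter is given by $h^2=\int_0^\infty\|e^{At}B\|^2dt$, so that $\mathbb E\|v(t)\|^2\le h^2\sigma^2$.

### B. Lipschitz-Bounded Networks and Their Losses

The network $S=S(\cdot|\theta)$ has Lipschitz constant $L_S$. As in the analysis of [6], its architecture plays no further role. For a state distribution $\mathcal F$ and a sample $\{(x_i,z_i)\}_{i=1}^m$, the generalization loss and the empirical loss are

$$R=\mathbb E_{x\sim\mathcal F}\|x-S(T(x))\|^2,\qquad \hat R=\frac1m\sum_{i=1}^m\|x_i-S(z_i)\|^2.$$

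The main proof relies on one external result.

**Fact 1** (Hoeffding [13]). *Let $Y_1,\dots,Y_m$ be independent with values in $[0,b]$, where $b>0$, and let $\alpha\in(0,1)$. With probability at least $1-\alpha$,*

$$\frac1m\sum_{i=1}^m Y_i>\frac1m\sum_{i=1}^m\mathbb EY_i-b\sqrt{\frac{\ln(1/\alpha)}{2m}}.$$

## III. Analysis of the Generalization Loss

The first three assumptions collect the setting of [6].

**Assumption 1** (States). *Each $x_i$ has law $\mathcal F$, an invariant distribution with compact support on which $\|x\|\le D$, where $D>0$.*

**Assumption 2** (Noise and decay). *Samples are taken after a time $t_\epsilon$ beyond which $\|v'\|\le\epsilon$. Thus $z_i=T(x_i)+v_i+v_i'$, with $\mathbb E\|v_i\|^2\le h^2\sigma^2$ and $\|v_i'\|\le\epsilon$.*

**Assumption 3** (Regularity). *The map $T$ is $L_T$-Lipschitz on $\operatorname{supp}\mathcal F\cup\{0\}$, and $S(T(0))=0$.*

Write $K=L_SL_T+1$. Theorem 1 of [6] asserts that, with probability at least $1-\alpha$,

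$$R<\hat R+K^2\Delta, \tag{2}$$

where

$$\Delta=D^2\sqrt{\frac{\ln(4/\alpha)}{2m}}+\frac{h^2\sigma^2}{1-\alpha/2}+\frac{(D+2\epsilon)h\sigma}{\sqrt{1-\alpha/2}}+(D+\epsilon)\epsilon .$$

The Hoeffding step in [6] tacitly treats the network as fixed and the states as independent. We make this explicit and require independence of the noise terms as well.

**Assumption 4** (Independence). *The pairs $(x_i,z_i)$ are independent, and $\theta$ is fixed. (A network trained on separate, independent data is covered by conditioning.)*

We now give the proof. By Assumption 3, on the support of $\mathcal F$,

$$e(x):=\|x-S(T(x))\|\le\|x\|+L_SL_T\|x\|\le KD=:M.$$

Cap each noisy error $\hat e_i=\|x_i-S(z_i)\|$ at its noise-free value, and set

$$Y_i=\min\{\hat e_i,\,e(x_i)\}^2\in[0,M^2].$$

The function $s\mapsto s^2$ is $2M$-Lipschitz on $[0,M]$, so

$$e(x_i)^2-Y_i\le 2M\,|e(x_i)-\hat e_i|\le 2ML_S\|z_i-T(x_i)\|. \tag{3}$$

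Taking expectations, with $\mathbb E\|v_i\|\le h\sigma$, gives $\mathbb EY_i\ge R-2ML_S(h\sigma+\epsilon)$. By Fact 1, with probability at least $1-\alpha$,

$$\hat R\ge\frac1m\sum_{i=1}^mY_i>R-2ML_S(h\sigma+\epsilon)-M^2\sqrt{\frac{\ln(1/\alpha)}{2m}}.$$

If $2L_S\le K$, the two subtracted terms total at most

$$K^2\left[D^2\sqrt{\frac{\ln(1/\alpha)}{2m}}+Dh\sigma+D\epsilon\right],$$

and the bracket is at most $\Delta$, term by term. This proves the following theorem.

**Theorem 1.** *Under Assumptions 1–4, for every $\alpha\in(0,1)$, with probability at least $1-\alpha$,*

$$R<\hat R+K^2D^2\sqrt{\frac{\ln(1/\alpha)}{2m}}+2KL_SD\,(h\sigma+\epsilon). \tag{4}$$

*If $2L_S\le K$, and in particular if $L_T\ge2$, then (4) implies (2).*

Any number above $L_T$ is also a Lipschitz constant of $T$. Thus (2) always holds under Assumptions 1–4 once $L_T$ is replaced by $\max\{L_T,2\}$. Bound (4) needs no such adjustment, has no term quadratic in the noise, and uses only the second moment of $v_i$.

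The experiments in [6] draw random time instants from a single record, and (3) also handles this scheme. Suppose that $\mathcal F$ is ergodic, $x(0)\sim\mathcal F$, and $w$ is Gaussian. Draw the $t_i$ uniformly from $[t_\epsilon,t_\epsilon+\tau]$, independently of each other and of the record. Let $\langle\cdot\rangle$ denote the time average over this interval.

Conditionally on the record, the pairs $(x_i,z_i)$ are independent. For fixed $\theta$, (3) and Fact 1 then give, with probability at least $1-\alpha/2$,

$$\langle e(x)^2\rangle<\hat R+M^2\sqrt{\frac{\ln(2/\alpha)}{2m}}+2ML_S\Big(\langle\|v\|^2\rangle^{1/2}+\epsilon\Big).$$

As $\tau\to\infty$, Birkhoff's ergodic theorem gives $\langle e(x)^2\rangle\to R$ almost surely. Also $\langle\|v\|^2\rangle\to h^2\sigma^2$ in mean square, because $\mathbb E\|v(t)\|^2\to h^2\sigma^2$ and

$$\operatorname{Cov}\big(\|v(t)\|^2,\|v(s)\|^2\big)=2\,\big\|\mathbb E\,v(t)v(s)^\top\big\|_F^2$$

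decays exponentially in $|t-s|$. Hence, for large $\tau$ and with probability at least $1-\alpha/2$, replacing both averages by their limits costs less than

$$M^2\,\frac{\sqrt{\ln(4/\alpha)}-\sqrt{\ln(2/\alpha)}}{\sqrt{2m}}.$$

Intersecting the two events and comparing with $\Delta$ as before, we obtain the next statement.

**Corollary 1.** *Under Assumptions 1–3 and the sampling scheme just described, fix $m$, $\alpha$ and a network with $2L_S\le K$. For all sufficiently large $\tau$, (2) holds with probability at least $1-\alpha$.*

**Remark 1** (Networks trained on the sample). A different bound survives without Assumption 4. Let $W_1$ be the 1-Wasserstein distance between $\mathcal F$ and the empirical distribution of the $x_i$. Since $e$ is $K$-Lipschitz and at most $M$, the function $e^2$ is $2MK$-Lipschitz. Integrating over an optimal coupling gives $R\le\frac1m\sum_ie(x_i)^2+2MKW_1$. Averaging (3) now yields

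$$R\le\hat R+2K^2D\,W_1+\frac{2KL_SD}{m}\sum_{i=1}^m\|z_i-T(x_i)\|. \tag{5}$$

This is deterministic. It holds for every sample with states in $\operatorname{supp}\mathcal F$ and every network satisfying Assumption 3, however it was trained. The transport step is standard; see Chuang et al. [14] and Hou et al. [15].

## IV. Case Studies

The following examples explain why the hypotheses of Theorem 1 are present. In each, $\mathcal F$ is ergodic, the plant is observable, $z$ has dimension $2n+1$, and $S$ is realizable by a ReLU network.

### A. A Plant at Rest

Let $\dot x=0$ and $y=x\in\mathbb R$, with $\mathcal F$ the point mass at $1$ and $D=1$. For $b,\ell>0$, take

$$A=-\operatorname{diag}(1,2,3),\quad u=\tfrac1{\sqrt3}(1,1,1)^\top,\quad B=-bAu,\quad S(z)=-\ell u^\top z.$$

Then $T(x)=bxu$ solves (1), $L_T=b$, $L_S=\ell$, and $S(T(0))=0$. The losses are

$$R=K^2,\qquad \hat R=\frac1m\sum_{i=1}^m\Big(K+\ell u^\top\big(z_i-T(1)\big)\Big)^2.$$

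*The condition $2L_S\le K$ is sharp.* Set $\sigma=0$ and choose $z(0)$ so that $v'(t)=-\epsilon e^{A(t-t_\epsilon)}u$. Sample $m$ runs at time $t_\epsilon$. The data are deterministic, so Assumptions 1–4 hold, and

$$R-\hat R=2K\ell\epsilon-\ell^2\epsilon^2,\qquad K^2\Delta=K^2(\epsilon+\epsilon^2)+O(m^{-1/2}).$$

For every pair $(\ell,b)$ with $2\ell>K$, inequality (2) therefore fails with certainty when $\epsilon$ is small and $m$ is large. By continuity, it also fails for a single run sampled at distinct times close to $t_\epsilon$. Two steps of [6] are responsible. Its equation (13) bounds a perturbation of $z$ using $L_SL_T$ in place of $L_S$, and its equation (14) omits the factor $2$ in a cross term.

*The normalization is a real assumption.* In [6], $S(T(0))=0$ is described as costing no generality. With the same data and $\epsilon>0$, replace $S$ by $S-\kappa$. This leaves $K^2\Delta$ unchanged, while $R-\hat R=2(K+\kappa)\ell\epsilon-\ell^2\epsilon^2$ is unbounded in $\kappa$.

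*Independence of the states alone is not enough.* Take $b\ge2$ and $z(0)=T(1)$, so that $\epsilon=0$. Let $w$ be Gaussian with $h\sigma=1/4$, and sample one run. The states are constant and hence independent. For $t_1>0$, the variable $G=-\ell u^\top v(t_1)/K$ is a nondegenerate Gaussian, so

$$p:=\mathbb P(1/2\le G\le1)>0.$$

Fix $\alpha<p$. Since $\sqrt2/4+1/8<1/2$, we can fix $m$ so large that $\Delta<1/2$. As $t_2,\dots,t_m\to t_1$,

$$R-\hat R\to K^2(2G-G^2)\quad\text{almost surely},$$

and this limit is at least $3K^2/4$ with probability at least $p$. For sufficiently close sampling times, (2) thus fails with probability greater than $\alpha$. The faulty step is equation (18) of [6]: at confidence $1-\alpha/2$, Markov's inequality gives the factor $2/\alpha$, not $1/(1-\alpha/2)$.

### B. Five Oscillators and an Interpolating Network

It remains to show that $\theta$ cannot be allowed to depend on the sample. Let $\dot x=Jx$ in $\mathbb R^{10}$ consist of five planar rotations with rationally independent frequencies. Let $y=Cx$ be the sum of their first coordinates, so that $(J,C)$ is observable. Take $\mathcal F$ uniform on the product of the five unit circles, with $D=\sqrt5$.

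Choose $A=-\operatorname{diag}(1,\dots,21)$ and $B=b(1,\dots,1)^\top$. The matrix $T$ whose $j$-th row is $bC(J+jI)^{-1}$ solves (1). If $Tx=0$, the rational function $s\mapsto C(J+sI)^{-1}x$ has 21 zeros and a numerator of degree at most 9. It therefore vanishes identically, and observability gives $x=0$. So $T$ has a left inverse $T^\dagger$. Fix $b$ with $L_T=\|T\|\ge2$, and take $\sigma=0$ and $z(0)=Tx(0)$, so that $\epsilon=0$.

Given any sample $x_1,\dots,x_m$, put $x_0=0$, fix a unit vector $q$, and define

$$d(\xi)=\min_{0\le i\le m}\|\xi-x_i\|_\infty,\qquad S(z)=T^\dagger z+d(T^\dagger z)\,q.$$

The use of the distance to the sample follows the classical lower bounds for empirical measures; see Dudley [16]. The map $S$ is built from affine maps, absolute values, maxima and minima, so it is a ReLU network. Its size grows with $m$, which the statement in [6] permits. It satisfies $S(T(0))=0$ and $L_S\le2\|T^\dagger\|$, and it attains the smallest possible training loss, $\hat R=0$.

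Let $m\ge3$ and $r=(2m)^{-1/5}<1/\sqrt2$. The $\ell_\infty$-ball of radius $r$ about $0$ misses the support of $\mathcal F$. The ball about any sample point covers at most a fraction $r$ of each circle, so its measure is at most $r^5$. Hence $\mathcal F(d\le r)\le mr^5=1/2$, and

$$R=\mathbb E_{x\sim\mathcal F}\,d(x)^2\ge\tfrac12(2m)^{-2/5}.$$

On the other hand, $K$ is bounded independently of $m$, so $\hat R+K^2\Delta=O(m^{-1/2})$. For large $m$, (2) fails for every sample, including independent and noise-free ones. Multiplying $\Delta$ by a constant does not repair it.

## V. Conclusions and Discussions

Capping the noisy error at the noise-free error reduces the generalization analysis of a neural KKL observer to inequality (3) and a single concentration step. For fixed networks and independent data, this gives the bound (4). It recovers the inequality of [6] for exactly those Lipschitz constants at which that inequality is true, and it extends to random sampling of one long ergodic record.

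The statement of [6] in its full printed generality is not proved here, because it is false. In particular, (2) is not a valid certificate when $\hat R$ is the training loss. For a network fitted to the same sample, one may use (5), or a bound that accounts for the size of the architecture, as in [8]. Finally, Corollary 1 does not say how long the record must be. An explicit length would require a rate of convergence for the time averages of the plant.
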